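# In Bounded Maximum-Entropy Models, Decision Scoring Rules Can Elicit Three Moments but Not Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal takes the action that an expert recommends, observes one outcome, and pays the expert according to his forecast. Oesterheld and Conitzer showed that if the expert may hold arbitrary beliefs, then a payment rule that elicits the best action can strictly elicit only the mean of its utility. We ask how much variety in beliefs this impossibility needs, and we find a sharp threshold. Suppose that utility takes infinitely many values in a bounded interval, and that beliefs are maximum-entropy distributions given their first $d$ moments, with parameters in a bounded open set. For $d\le 3$, we construct a rule that strictly elicits the best action together with all $d$ moments. For $d\ge4$, every proper rule is affine in the outcome, however small the parameter set, so even the variance cannot be elicited. We also construct strictly proper rules for every location–scale family with a finite mean. For Gaussian beliefs, we characterize the expected payments that such rules can offer an honest expert. They are those obtained by selling him shares in the project along a pointwise Hölder continuous price schedule. All of our rules use one expert, one outcome and no randomization.

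## 1 Introduction

A manufacturer asks a consultant where to build a plant. It will build wherever he says that expected profit is highest. It would also like to know how uncertain that profit is. Paying the consultant a fraction of the profit gives him a reason to name the right site, but no reason to assess the risk with care. An ordinary bonus for an accurate risk forecast gives him such a reason, but also tempts him to name a site whose profit is easy to predict. Can one contract get both answers right? And does it help if the consultant is known to work with a standard statistical model, such as the normal distribution?

For events that no one can influence, proper scoring rules elicit entire distributions (Savage, 1971; Gneiting and Raftery, 2007). Othman and Sandholm (2010) showed that these rules can fail once the forecast determines a decision. Oesterheld and Conitzer (2021) characterized what remains possible when every distribution on a finite outcome set is a possible belief. Apart from boundary cases, the principal can only sell the expert shares in her utility, and thereby learn its mean. The ways around this result that we know of rely on random decisions (Chen et al., 2014), a second expert (Hudson, 2024), or repeated outcomes or a known gap between the actions' values (Boeken, Zoeter, and Mooij, 2025). We use none of these. We assume only that beliefs belong to a known model.

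**Contributions** After defining the problem (Section 2), we show that the impossibility fails for Gaussian beliefs, and we characterize the share price schedules that are compatible with eliciting the variance. The impossibility also fails for every location–scale family with a finite mean (Section 3). We then turn to maximum-entropy models with bounded parameter sets and bounded, infinite outcome sets. With three moments, the whole belief can be strictly elicited. This remains true if the model includes finitely many further odd moments, and it remains true on sufficiently fine finite outcome grids (Section 4). With four moments, the characterization by shares returns in full. It already holds on an arbitrarily small open set of four-parameter beliefs (Section 5). Thus a model with a parameter for kurtosis makes it impossible to elicit the variance and skewness as well. Section 6 extends the constructions to private evidence and multiple experts, and Section 7 discusses related work. Proofs are in the appendices.

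## 2 Setup

A principal (she) chooses from a finite set $A$ of at least two actions. We identify the outcome with the utility $y\in\mathbb R$ that it gives her. A *model* is a set $\mathcal P$ of distributions on $\mathbb R$, each with a finite mean $\mu(P)$. The model is common knowledge. A risk-neutral expert (he) has a private *belief* $(P_a)_{a\in A}$, which can be any element of $\mathcal P^A$. In particular, two actions may have equal or nearly equal means.

The expert submits a report $(a,\hat P)\in A\times\mathcal P$. The report is *honest* if $a$ maximizes $\mu(P_a)$ and $\hat P=P_a$. The principal takes action $a$, observes $y\sim P_a$, and pays $s(\hat P,y)$. We call $s$ a *decision scoring rule* (DSR). We require only that each $s(\hat P,\cdot)$ be integrable under each $P\in\mathcal P$, and we write $S(\hat P,P)=\mathbb E_{P}[s(\hat P,y)]$.

**Definition 1.** A DSR is *proper* on $\mathcal P$ if, for every belief, some honest report maximizes $S(\hat P,P_a)$ over all reports $(a,\hat P)$. It is *strictly proper* if, in addition, every maximizer is honest.

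This is the definition of Oesterheld and Conitzer (2021), with beliefs restricted to $\mathcal P$ and, until Section 6, without private evidence for the principal.

**Definition 2.** Let $\nu$ be a probability measure with bounded support, let $D$ be a finite set of positive integers, and let $\Theta\subseteq\mathbb R^D$. The *moment model* $\mathcal M(\nu,D,\Theta)$ consists of the distributions
$$dP_\theta(y)\ \propto\ \exp\Big(\sum_{j\in D}\theta_jy^j\Big)\,d\nu(y),\qquad\theta\in\Theta .$$

Each $P_\theta$ has maximum entropy relative to $\nu$ given its moments of orders $j\in D$. For $D=\{1,2,3\}$, a report amounts to a mean, a variance and a skewness.

**Definition 3.** A model is *$k$-tiltable* if every $P\in\mathcal P$ has at least $k+1$ points in its support and, for all sufficiently small $\theta\in\mathbb R^k$, the distribution proportional to $\exp(\theta_1y+\dots+\theta_ky^k)\,dP(y)$ exists and belongs to $\mathcal P$. How small $\theta$ must be may depend on $P$.

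The Gaussian model is 2-tiltable. If $\nu$ has more than $d$ support points and $\Theta$ is open, then $\mathcal M(\nu,\{1,\dots,d\},\Theta)$ is $k$-tiltable for every $k\le d$.

**Lemma 2.1.** *(a) Let $s$ be proper on a 1-tiltable model. Then there is a nondecreasing function $h$ on $\mu(\mathcal P)$ such that*
$$S(\hat P,P)\le S(P,P)=h(\mu(P))\qquad\text{for all }\hat P,P\in\mathcal P.\tag{1}$$
*If $s$ is strictly proper, then $h$ is strictly increasing and the inequality is strict for $\hat P\ne P$.*

*(b) On any model, a DSR that satisfies (1) with $h$ nondecreasing is proper. It is strictly proper if $h$ is strictly increasing and the inequality is strict for $\hat P\neq P$.*

We call $h$ the *value function* of $s$.

**Example 1** (Selling shares)**.** Let $h$ be convex and nondecreasing, write $\hat\mu=\mu(\hat P)$, and let $\lambda(\hat P)$ be a subgradient of $h$ at $\hat\mu$. Then
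$$s(\hat P,y)=h(\hat\mu)+\lambda(\hat P)\,(y-\hat\mu)\tag{2}$$
is proper on every model. In Oesterheld and Conitzer's interpretation, the expert buys $\lambda(\hat P)$ shares, and the inverse of the subdifferential $\partial h$ is the schedule of marginal prices. When $\hat\mu$ is correct, the rest of the forecast has no effect on his expected pay.

**Example 2** (Eliciting a Gaussian variance)**.** On the model $\{N(\mu,v):\mu>0,\ v>0\}$, let
$$s(N(\hat\mu,\hat v),y)=y^2-\frac{(y-\hat\mu)^4}{6\hat v}-\frac{\hat v}{2}.$$
Under $N(\mu,v)$ we have $\mathbb E(y-\hat\mu)^4=(\mu-\hat\mu)^4+6v(\mu-\hat\mu)^2+3v^2$. The expected payment is therefore
$$\mu^2-\frac{(v-\hat v)^2}{2\hat v}-\frac{v(\mu-\hat\mu)^2}{\hat v}-\frac{(\mu-\hat\mu)^4}{6\hat v}.$$
By Lemma 2.1, the rule is strictly proper. The accuracy penalty costs an honest expert exactly $v$ in expectation, and the term $y^2$ reimburses exactly that amount.

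## 3 Location and scale can be strictly elicited

### 3.1 Gaussian beliefs and Hölder price schedules

An honest expert earns as much in Example 2 as he would from buying shares at a linearly increasing price. We now determine which other price schedules can be matched in this way. For an open interval $J$, possibly all of $\mathbb R$, let $\mathcal N_J=\{N(\mu,v):\mu\in J,\ v>0\}$.

**Definition 4.** A convex function $h$ is *curved to finite order* at $m$ if there are $\lambda\in\partial h(m)$, $c>0$ and an integer $n\geq 2$ such that
$$h(m+x)-h(m)-\lambda x\ge c|x|^n\qquad\text{for all sufficiently small }|x|.$$

**Theorem 3.1.** *On the model $\mathcal N_J$, the following hold.*

*(a) The value function of every proper DSR is convex.*

*(b) If the value function of a proper DSR $s$ is not curved to finite order at $m$, then for every $\hat v$ the payment $s(N(m,\hat v),y)$ agrees almost everywhere with an affine function of $y$.*

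*(c) A function $h:J\to\mathbb R$ is the value function of a strictly proper DSR if and only if it is strictly increasing, convex, and curved to finite order at every point.*

Definition 4 is equivalent to a bound $|m'-m|\le C|\lambda'-\lambda|^\gamma$, with $\gamma>0$, for all $m'$ near $m$ and all $\lambda'\in\partial h(m')$. One direction follows from $h(m')-h(m)-\lambda(m'-m)\le(\lambda'-\lambda)(m'-m)$, and the other follows by integration. So the condition says that each price $m$ is charged at some quantity where the price schedule is Hölder continuous.

To elicit the mean, a continuous price schedule is enough. To elicit the variance too, it is not. For example, $h'(\mu)=1+\operatorname{sign}(\mu)e^{-1/\mu^2}$, with $h'(0)=1$, is positive and strictly increasing. Yet no proper rule with this value function elicits the variance when the mean is zero.

### 3.2 Other location–scale families

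The positive result does not depend on normality, or even on having a density or a variance.

**Theorem 3.2.** *Let $Z$ be a random variable with mean zero that is not almost surely zero. The model consisting of the laws of $\mu+\sigma Z$, for $\mu\in\mathbb R$ and $\sigma>0$, has a strictly proper DSR with value function $e^\mu$.*

## 4 Three moments can be strictly elicited

We next show that the principal can also learn about the shape of the distribution. The penalty for a wrong forecast can be made quadratic in the error.

**Theorem 4.1.** *Let $\nu$ have bounded, infinite support, with convex hull $I$. Let $D$ contain $1$ and no even number greater than $2$, and let $\Theta\subset\mathbb R^D$ be bounded. Fix $y_0<\min I$ and put $h(\mu)=(\mu-y_0)^2$. Then $\mathcal M(\nu,D,\Theta)$ has a strictly proper DSR with value function $h$ such that, for some $c>0$,*
$$S(P_{\hat\theta},P_\theta)\le h(\mu(P_\theta))-c\,\|\theta-\hat\theta\|^2\qquad\text{for all }\theta,\hat\theta\in\Theta.\tag{3}$$
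*The payments are polynomials in $y$ with uniformly bounded degrees and coefficients. The same conclusions hold with $\nu$ replaced by any probability measure on $I$ in some weak neighborhood of $\nu$.*

The last sentence covers finite outcome sets. For instance, given $\Theta$, we can take the uniform distribution on any sufficiently fine equally spaced grid in $[0,1]$.

The proof uses a separation argument to find a side bet that penalizes every false forecast with the correct mean. Forecasts with the wrong mean are deterred by the rising price of shares. The next result shows that this second ingredient is needed as soon as the model allows quadratic tilts.

**Proposition 4.2.** *The value function of a strictly proper DSR on a 2-tiltable model is not affine on any nonempty open interval of means.*

Because the payments in Theorem 4.1 are bounded on $I$, say by $B$, the rule tolerates small errors in the model. Suppose each $P_a$ is supported on $I$ and lies within total variation distance $\delta$ of some $P_{\theta_a}$ with $\theta_a\in\Theta$. Expected payments then change by at most $2B\delta$. By (3), any best report $(a,P_{\hat\theta})$ has $\|\hat\theta-\theta_a\|^2\le4B\delta/c$ and costs the principal $O(\delta)$ in expected utility. Our proof gives no explicit bound on $B/c$.

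## 5 With four moments, only expected utilities can be strictly elicited

Why should the fourth moment differ from the third, the fifth or the seventh? Here is an informal explanation. Suppose that the expert observes a polynomial $g(y)$ through a large amount of Gaussian noise. Bayes' rule multiplies his density by a factor $\exp(\alpha g-\beta g^2)$. This news leaves his mean unchanged to first order if $g$ is uncorrelated with $y$, and a nonconstant $g$ of this kind has degree at least two. Degree four is therefore the first at which the model has room for such news.

A strictly proper rule rewards news. But by Lemma 2.1, an honest expert's expected pay depends only on the mean. The theorem below shows that this conflict rules out all nonlinear payments.

**Theorem 5.1.** *Let $\mathcal P$ be a 4-tiltable model whose members have the same null sets. A DSR $s$ is proper on $\mathcal P$ if and only if there is a convex, nondecreasing $h$ on the convex hull of $\mu(\mathcal P)$ such that, for each $\hat P$, equation (2) holds almost everywhere for some subgradient $\lambda(\hat P)\in\partial h(\mu(\hat P))$. In particular, every proper DSR satisfies*
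$$\mu(\hat P)=\mu(P)\ \Longrightarrow\ S(\hat P,P)=S(P,P).$$

The theorem makes no continuity or boundedness assumption on payments. Propriety on a four-dimensional set of beliefs forces each payment function, chosen from a possibly infinite-dimensional space, to be affine. Combining Theorems 4.1 and 5.1 gives the threshold.

**Corollary 5.2.** *Let $\nu$ have bounded, infinite support, and let $\Theta\subset\mathbb R^d$ be nonempty, bounded and open. Then $\mathcal M(\nu,\{1,\dots,d\},\Theta)$ has a strictly proper DSR if and only if $d\le3$. For $d\ge4$, every proper DSR leaves the expert indifferent among all forecasts with the correct mean.*

## 6 Private evidence and multiple experts

Our constructions carry over to the other settings of Oesterheld and Conitzer (2021). Let $s$ be strictly proper on $\mathcal P$.

First, let the principal observe evidence $e$ from a finite set before acting, and let all beliefs conditional on $e$ lie in $\mathcal P$. The expert submits a forecast of $e$ and a report $(a_e,\hat P_e)$ for each $e$. Pay him $s(\hat P_e,y)$ plus a strictly proper score for his forecast of $e$. His problem separates into these components. He therefore strictly prefers to be honest about the evidence distribution, and about the action and forecast for each $e$ of positive probability.

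Second, let several experts hold private signals under a common prior, and let the outcome distributions given all signals lie in $\mathcal P$. The principal collects the signals, takes the action that is best given them, and computes its outcome distribution $\hat P$. She pays each expert $s(\hat P,y)$. Honesty is then an ex post equilibrium. At any signal profile, a deviation that leads to a suboptimal action or a wrong forecast strictly lowers the deviator's expected pay.

## 7 Related work

### 7.1 Oesterheld and Conitzer (2021)

This is the closest earlier work. It builds on the two-outcome analysis of Othman and Sandholm (2010). We take from it the problem, the rules (2), and their interpretation as share sales. Our Lemma 2.1 adapts its Lemma B.3.

Its impossibility proof (Theorem 3.1 there) writes a forecast as a mixture of two beliefs with the same mean. That step is not available in the parametric models studied here, which are not closed under mixing. Theorem 5.1 reaches the same characterization by a different route. Theorem 4.1 shows that its degree four cannot be lowered to three.

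### 7.2 Chen et al. (2014), Hudson (2024), and Boeken, Zoeter, and Mooij (2025)

Chen et al. elicit forecasts for all actions by taking every action with positive probability. Hudson obtains deterministic optimal decisions through zero-sum competition between experts.

Boeken, Zoeter, and Mooij give two constructions. One adds a small strictly proper score to the utility, assuming a known gap between the actions' expected utilities. Our rules also add a small side bet to shares, but they need no gap. The other construction pays according to an unbiased estimate of a divergence, computed from repeated outcomes.

These approaches do not need a parametric model, whereas ours does. Pęski and Stewart (2025) study the related question of which statistics can be elicited without distorting a choice, in a setting where the underlying state is observed.

### 7.3 Techniques

Abernethy et al. (2014) use maximum-entropy families to elicit moments when no decision depends on the report. The polynomials in our Gaussian construction are the heat polynomials of Rosenbloom and Widder (1959). Their role in the local behavior of parabolic equations is classical (see Angenent, 1988). The proof of Theorem 3.2 starts from a kernel score (Gneiting and Raftery, 2007) on a logarithmic scale.

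The separation argument for Theorem 4.1 leads to an expression of Lévy–Khintchine form, as in Courrège's (1965) work on the positive maximum principle. Its penalty step is in the style of Debreu (1952). The informal explanation in Section 5 is a version of stochastic localization (Eldan, 2013) that holds one expectation fixed, as in Eldan, Koehler, and Zeitouni (2022).

# A Background: exponential tilts

Fix $P$ in a $k$-tiltable model, and put $T(y)=(y,\dots,y^k)$. We use the following standard fact (Lehmann and Romano, 2005, Theorem 2.7.1). If $\psi e^{\theta\cdot T}$ is $P$-integrable for all $\theta$ in an open set, then $\int\psi e^{\theta\cdot T}dP$ is analytic for complex $\theta$ with real part in that set, and it may be differentiated under the integral sign.

In particular, if $\psi$ is integrable under all small tilts of $P$, then so is $\psi$ times any polynomial. We call such a $\psi$ *admissible*. Every payment function is admissible.

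**Lemma A.1.** *If $\psi$ is admissible and $\mathbb E_P[\psi y^n]=0$ for all $n\ge0$, then $\psi=0$ almost everywhere under $P$.*

*Proof.* The function $\xi\mapsto\int\psi e^{\xi y}dP$ is analytic on a strip around the imaginary axis, and all its derivatives at zero vanish. So the finite signed measure $\psi\,dP$ has Fourier transform zero. □

The map from $\theta$ to the moment vector $\mathbf x=\mathbb E_\theta T$ has Jacobian $\operatorname{Cov}_\theta(T)$. This matrix is positive definite because the support has at least $k+1$ points. We can thus index small tilts smoothly as $P_{\mathbf x}$, for $\mathbf x$ in an open ball $X$ around $\mathbf x_0=\mathbb E_PT$.

For $\mathbf u\in\mathbb R^k$, let $g_{\mathbf x,\mathbf u}$ be the unique polynomial of degree at most $k$ with
$$\mathbb E_{\mathbf x}[g_{\mathbf x,\mathbf u}]=0,\qquad\mathbb E_{\mathbf x}[y^jg_{\mathbf x,\mathbf u}]=u_j\quad(1\le j\le k).$$
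The map $\mathbf u\mapsto g_{\mathbf x,\mathbf u}$ is a linear bijection onto the mean-zero polynomials of degree at most $k$.

Given an admissible $\varphi$, let $\beta_0(\mathbf x),\dots,\beta_k(\mathbf x)$ be the unique coefficients for which
$$r_{\mathbf x}=\varphi-\sum_{j=0}^k\beta_j(\mathbf x)y^j$$
is orthogonal under $P_{\mathbf x}$ to all polynomials of degree at most $k$. They solve a nonsingular linear system and are smooth in $\mathbf x$.

**Lemma A.2.** *For admissible $\psi$ we have $\partial_{\mathbf u}\mathbb E_{\mathbf x}\psi=\mathbb E_{\mathbf x}[\psi g_{\mathbf x,\mathbf u}]$. The function $F(\mathbf x)=\mathbb E_{\mathbf x}\varphi$ satisfies*
$$\nabla F=(\beta_1,\dots,\beta_k),\qquad\partial_{\mathbf u}\partial_{\mathbf w}F(\mathbf x)=\mathbb E_{\mathbf x}[r_{\mathbf x}\,g_{\mathbf x,\mathbf u}\,g_{\mathbf x,\mathbf w}].$$

*Proof.* The derivative of $\log(dP_{\mathbf x}/dP)$ along $\mathbf u$ is a polynomial $g$ of degree at most $k$, and $\partial_{\mathbf u}\mathbb E_{\mathbf x}\psi=\mathbb E_{\mathbf x}[\psi g]$. Taking $\psi=1,y,\dots,y^k$ shows that $g=g_{\mathbf x,\mathbf u}$. Taking $\psi=\varphi$ gives $\partial_{\mathbf u}F=\sum_{j\ge1}\beta_ju_j$.

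Now hold $g=g_{\mathbf x,\mathbf w}$ fixed. We have $\mathbb E_{\mathbf x'}[r_{\mathbf x'}g]=0$ for all $\mathbf x'$. Differentiating along $\mathbf u$ at $\mathbf x'=\mathbf x$ gives $\mathbb E_{\mathbf x}[r_{\mathbf x}\,g\,g_{\mathbf x,\mathbf u}]=\sum_{j\ge1}(\partial_{\mathbf u}\beta_j)w_j$, which is the last claim. □

**Lemma A.3.** *A $C^2$ function $f$ on an open subset of Euclidean space whose Hessian is nowhere negative definite has no strict local maximum.*

*Proof.* Suppose that $\mathbf z$ is the unique maximizer of $f$ on a closed ball centered at $\mathbf z$. For small $\varepsilon>0$, the function $f(\mathbf x)+\varepsilon\|\mathbf x-\mathbf z\|^2$ attains its maximum over the ball at an interior point. There the Hessian of $f$ is at most $-2\varepsilon$ times the identity, a contradiction. □

# B Proofs for Sections 2 and 3

## B.1 Proof of Lemma 2.1

(a) Write $G(P)=S(P,P)$. The belief that assigns $P$ to all actions shows that $S(\hat P,P)\le G(P)$. If $\mu(P)<\mu(P')$, the belief that assigns $P'$ to one action and $P$ to the others shows that $G(P)\le G(P')$. Under strict propriety, the first inequality is strict for $\hat P\ne P$, and the second is strict.

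Now let $\mu(P)=\mu(P')$. For small $\theta<0$, the tilt $P^\theta\propto e^{\theta y}P$ has a smaller mean than $P$. Hence $S(P,P^\theta)\le G(P^\theta)\le G(P')$. Letting $\theta\uparrow0$ gives $G(P)\le G(P')$. By symmetry, $G$ depends only on the mean.

(b) A report $(a,\hat P)$ earns at most $h(\mu(P_a))\le h(\max_b\mu(P_b))$, and honest reports attain this bound. Under the strict hypotheses, only honest reports do. □

## B.2 Proof of Theorem 3.1

For a fixed report $N(m,\hat v)$, let $w(\mu,v)=S(N(m,\hat v),N(\mu,v))$. By Appendix A, $w$ is analytic on $J\times(0,\infty)$. It solves the heat equation $w_v=\frac12w_{\mu\mu}$, because the Gaussian density does. If $s$ is proper, then $w(\mu,v)\le h(\mu)$, with equality at $(m,\hat v)$.

*Part (a).* Take $a<m<b$ in $J$ and $\hat v>1$. Let $\ell$ be the affine function that agrees with $h$ at $a$ and $b$. Then $w-\ell\le0$ at $\mu=a$ and at $\mu=b$. Since $h$ is nondecreasing, $w-\ell\le h(b)-h(a)$ for all $\mu\in[a,b]$.

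With $\kappa=1/(b-a)$, the function
$$U(\mu,v)=2\,(h(b)-h(a))\,e^{-\kappa^2(v-1)/2}\cos\!\big(\kappa(\mu-\tfrac{a+b}2)\big)$$
solves the same equation. The cosine is at least $1/2$ on $[a,b]$. So $w-\ell\le U$ on the three sides $\mu=a$, $\mu=b$ and $v=1$ of the rectangle $[a,b]\times[1,\hat v]$.

A solution of the heat equation on such a rectangle attains its maximum on these three sides (Evans, 2010, Section 2.3). Hence $h(m)-\ell(m)\le U(m,\hat v)$. Letting $\hat v\to\infty$ gives $h(m)\le\ell(m)$.

*Part (b).* Put $\lambda=w_\mu(m,\hat v)$. Since $w(\cdot,\hat v)$ touches the convex function $h$ from below at $m$, we have $\lambda\in\partial h(m)$. Define
$$W(x,\tau)=w(m+x,\hat v+\tau)-h(m)-\lambda x,\qquad\Delta(x)=h(m+x)-h(m)-\lambda x.$$
Then $W(x,\tau)\le\Delta(x)$. Let $a_n=\partial_x^nW(0,0)$. The heat equation gives $\partial_x^i\partial_\tau^jW(0,0)=2^{-j}a_{i+2j}$. We have $a_0=a_1=0$. Also $a_2=0$, because $W(0,\cdot)$ is maximal at zero.

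Let $\psi(y)=s(N(m,\hat v),y)-h(m)-\lambda(y-m)$. Then
$$W(x,0)=e^{-x^2/(2\hat v)}\,\mathbb E_{N(m,\hat v)}\big[\psi\, e^{x(y-m)/\hat v}\big].$$
If all $a_n$ vanish, then $\psi$ is orthogonal to all polynomials, and the payment is affine by Lemma A.1.

Otherwise, let $n\ge3$ be least with $a_n\ne0$. For fixed $z$, Taylor's formula gives
$$W(\varepsilon z,-\varepsilon^2)=\frac{a_n}{n!}\,\mathrm{He}_n(z)\,\varepsilon^n+O(\varepsilon^{n+1}),\qquad\mathrm{He}_n(z)=\sum_{j\le n/2}\frac{(-1)^jn!\,z^{n-2j}}{2^jj!\,(n-2j)!}.$$
The Hermite polynomial $\mathrm{He}_n$ has $n$ simple real roots, placed symmetrically about zero. It therefore takes both signs on each open half-line. Choose $z_-<0<z_+$ with $a_n\mathrm{He}_n(z_\pm)>0$. Then $\Delta(\varepsilon z_\pm)\ge W(\varepsilon z_\pm,-\varepsilon^2)\ge c\varepsilon^n$ for some $c>0$ and all small $\varepsilon>0$. Thus $h$ is curved to finite order at $m$.

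*Part (c), necessity.* An affine payment for the report $N(m,\hat v)$ earns $h(m)$ under every $N(m,v)$, which contradicts strict propriety. The claim now follows from (a), (b) and Lemma 2.1.

*Part (c), sufficiency.* Fix a report $N(m,\hat v)$. Take $\lambda$ and $n$ from Definition 4, and define $\Delta$ as above. By increasing $n$, we may assume that $4$ divides $n$. Let
$$H(x,\tau)=\partial_\xi^n\,e^{\xi x+\xi^2\tau/2}\Big|_{\xi=0}=\sum_{j=0}^{n/2}\frac{n!\,x^{n-2j}\tau^j}{2^jj!\,(n-2j)!},$$
and pay
$$s(N(m,\hat v),y)=h(m)+\lambda(y-m)-\varepsilon H(y-m,-\hat v).$$
Under $N(m+x,\hat v+\tau)$, the Gaussian moment generating function gives $\mathbb E\,H(y-m,-\hat v)=H(x,\tau)$. So the expected payment falls short of $h(m+x)$ by $\Delta(x)+\varepsilon H(x,\tau)$. This vanishes at $(0,0)$. By Lemma 2.1, it suffices to choose $\varepsilon>0$ that makes it positive at all other points with $m+x\in J$ and $\tau>-\hat v$.

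At $x=0$ it is a positive multiple of $\tau^{n/2}$, and $n/2$ is even. For $x\ne0$, write $H(x,\tau)=x^nQ(\tau/x^2)$. The polynomial $Q$ has even degree and positive coefficients. Hence $Q\ge-C$ on $\mathbb R$ and $Q>0$ on $(-\eta,\infty)$, for some $C,\eta>0$.

If $x^2\ge\hat v/\eta$, then $H>0$. If $0<x^2<\hat v/\eta$, then Definition 4 and convexity give $\Delta(x)\ge c'x^n$ for some fixed $c'>0$. So any $\varepsilon\in(0,c'/C)$ works. □

## B.3 Proof of Theorem 3.2

We first construct a smooth bet on the scale. Let $\kappa$ be the distribution of $\log|Z|$ restricted to the event $Z\ne0$. It is a nonzero finite measure, with Fourier transform $\hat\kappa$. Put $\varphi(t)=\int e^{-(t-t')^2/2}d\kappa(t')$. With $\xi$ standard normal,
$$\Phi(a):=\int\varphi(t+a)\,d\kappa(t)=\mathbb E\big[|\hat\kappa(\xi)|^2\cos(a\xi)\big].$$
Since $\hat\kappa$ is nonzero near zero, $\Phi$ has a unique maximizer $a=0$, with $\Phi(0)>0$ and $\Phi''(0)<0$. By dominated convergence, $\Phi$, $\varphi$, $\varphi'$ and $\varphi''$ all vanish at infinity.

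Replace $\varphi$ by a smooth, compactly supported function that is uniformly close to it together with its first two derivatives. The new $\Phi$ is close to the old one in the same sense. It thus still has a unique maximizer, with positive value and negative second derivative, and it still vanishes at infinity. Translate $\varphi$ so that this maximizer is zero.

Let $r(z)=\varphi(\log|z|)$ and $r(0)=0$. This function is smooth and compactly supported. Hence $F(x,\sigma)=\mathbb E\,r(x+\sigma Z)$ is smooth for $\sigma>0$, and $F_x$ and $F_{xx}$ are bounded. Also $F(0,\sigma)=\Phi(\log\sigma)$.

Put $b=F_x(0,1)$, $\gamma(\sigma)=\min(|\sigma-1|,1)$ and $\omega(x)=\min(x^2,|x|)$. For some constants $c,C>0$,
$$\begin{aligned}
F(0,\sigma)-F(0,1)&\le-c\,\gamma(\sigma)^2,\\
|F_x(0,\sigma)-b|&\le C\gamma(\sigma),\\
|F(x,\sigma)-F(0,\sigma)-xF_x(0,\sigma)|&\le C\omega(x).
\end{aligned}$$
Combining these bounds leaves a cross term $C\gamma|x|$. We bound it by the AM–GM inequality when $|x|\le1$, and by using $\gamma\le1$ otherwise. This gives, for some $C'$,
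$$R(x,\sigma):=F(x,\sigma)-F(0,1)-bx\le-\tfrac c2\gamma(\sigma)^2+C'\omega(x).$$

For a report $(\hat\mu,\hat\sigma)$, let $z=(y-\hat\mu)/\hat\sigma$ and pay
$$e^{\hat\mu}(1+y-\hat\mu)+\varepsilon\,\big(r(z)-F(0,1)-bz\big).$$
Let the true parameters be $(\mu,\sigma)$, and put $x=(\mu-\hat\mu)/\hat\sigma$. The expected payment falls short of $e^\mu$ by
$$e^{\hat\mu}\big(e^{\hat\sigma x}-1-\hat\sigma x\big)-\varepsilon R(x,\sigma/\hat\sigma).$$
The first term is at least $c''\omega(x)$, for some $c''>0$ that depends only on the report. For $0<\varepsilon<c''/C'$, the shortfall is zero at $(\mu,\sigma)=(\hat\mu,\hat\sigma)$ and positive elsewhere. Lemma 2.1 completes the proof. □

# C Proofs for Section 4

## C.1 No mean-preserving news

Assume the hypotheses of Theorem 4.1. Let $T=(y^j)_{j\in D}$, let $V$ be the span of $1$ and the entries of $T$, and let $K$ be a closed ball containing $\Theta$. Write $\mu(\theta)=\mu(P_\theta)$.

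Fix $\theta_0\in K$, and put $P=P_{\theta_0}$, $m=\mu(\theta_0)$ and $q_\theta=\log(dP_\theta/dP)\in V$. On $K$, the coefficients of $q_\theta$ are $O(\|\theta-\theta_0\|)$. For $\theta\ne\theta_0$, the polynomial $q_\theta$ is nonconstant.

**Lemma C.1.** *Let $g_1,\dots,g_l\in V$ be orthogonal under $P$ to $1$ and $y$. Let $\pi$ be a nonnegative measure on $\{\theta\in K\setminus\{\theta_0\}:\mu(\theta)=m\}$ with $\int\|\theta-\theta_0\|^2d\pi<\infty$. Suppose that for some $w\in V$,*
$$\sum_ig_i(y)^2+\int\big(e^{q_\theta(y)}-1-q_\theta(y)\big)\,d\pi(\theta)=w(y)\tag{4}$$
*for $\nu$-almost every $y$. Then all $g_i$ are zero and $\pi=0$.*

*Proof.* On each compact set of complex $y$, the integrand is uniformly $O(\|\theta-\theta_0\|^2)$. So both sides of (4) are entire functions. They agree on the support of $\nu$, which has an accumulation point. Hence (4) holds on all of $\mathbb R$.

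Every term on the left is nonnegative, so $w\ge0$ on $\mathbb R$. A nonzero nonnegative polynomial has even degree, and our assumption on $D$ therefore gives $\deg w\le2$. Since $g_i^2\le w$, each $g_i$ is affine. Being orthogonal to $1$ and $y$, it is zero.

Next divide (4) by $y^2$, and apply Fatou's lemma as $y\to+\infty$ and as $y\to-\infty$. If $q_\theta$ has odd degree or a positive leading coefficient, the divided integrand tends to infinity in at least one of these directions. Thus, for $\pi$-almost every $\theta$, the polynomial $q_\theta$ is quadratic with leading coefficient $-a_\theta<0$. For these $\theta$ the divided integrand tends to $a_\theta$, so
$$\int a_\theta\,d\pi<\infty.$$

Each such $q_\theta$ has two distinct roots in $I$. Otherwise it changes sign at most once on $I$, and some nonzero affine function $\ell$ has $\ell q_\theta\ge0$ on $I$. Then $\ell\,(e^{q_\theta}-1)$ is nonnegative on $I$ with finitely many zeros, so its expectation under $P$ is positive. But that expectation is $\mathbb E_\theta\ell-\mathbb E_P\ell=0$, since the two means agree.

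It follows that $q_\theta<0$ outside $I$. As $a_\theta$ is bounded, it also follows that $|q_\theta(y)|$ and $|e^{q_\theta(y)}-1|$ are at most $Ca_\theta(1+y^2)$ on $\mathbb R$, for a constant $C$. Therefore
$$w_1(y):=\int\big(e^{q_\theta(y)}-1\big)\,d\pi=w(y)+\int q_\theta(y)\,d\pi$$
is a polynomial of degree at most two. By dominated convergence, $w_1(y)/y^2\to0$ as $|y|\to\infty$. So $w_1$ is affine.

If $\pi\ne0$, then $w_1$ is negative on both sides of $I$, and hence it is a negative constant. But $\mathbb E_Pw_1=0$ by Fubini's theorem. Thus $\pi=0$. □

## C.2 A side bet for one report

**Lemma C.2.** *There is a polynomial $r$, orthogonal to $V$ under $P$, such that*
$$L(\theta)=(\mu(\theta)-m)^2+\mathbb E_\theta r$$
*is positive on $K\setminus\{\theta_0\}$ and has a positive definite Hessian at $\theta_0$.*

*Proof.* We use polar coordinates $\theta=\theta_0+t\mathbf u$ on the compact set
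$$\tilde K=\{(t,\mathbf u):t\ge0,\ \|\mathbf u\|=1,\ \theta_0+t\mathbf u\in K\}.$$
Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto $V^\perp$. For $t>0$, define
$$R(t,\mathbf u)=\Pi\,\frac{e^{q_\theta}-1-q_\theta}{t^2},\qquad\rho(t,\mathbf u)=\frac{(\mu(\theta)-m)^2}{t^2}.$$
As $t\to0$, the quotient $q_\theta/t$ tends to $g_{\mathbf u}=\mathbf u\cdot(T-\mathbb E_PT)\neq 0$, uniformly in $\mathbf u$ and in $y\in I$. So $R$ and $\rho$ extend continuously to $\tilde K$, with
$$R(0,\mathbf u)=\tfrac12\Pi(g_{\mathbf u}^2),\qquad\rho(0,\mathbf u)=(\mathbb E_P[yg_{\mathbf u}])^2.$$

Let $N\subseteq\tilde K$ be the compact set where $\rho=0$. We claim that some polynomial $r\in V^\perp$ has $\langle r,R\rangle>0$ on $N$. If $N$ is empty, take $r=0$.

Otherwise, consider the set of averages $\int R\,d\kappa$ over probability measures $\kappa$ on $N$. It is convex and weakly compact, hence closed. Suppose that $\int R\,d\kappa=0$ for some $\kappa$. For the part of $\kappa$ at $t=0$, diagonalizing $\int_{t=0}\mathbf u\mathbf u^\top d\kappa$ expresses $\frac12\int_{t=0} g_{\mathbf u}^2d\kappa$ as a finite sum of squares of elements of $V$ orthogonal to $1$ and $y$. For the part at $t>0$, put $d\pi=t^{-2}d\kappa$. Then (4) holds for some $w\in V$. Lemma C.1 implies that both parts of $\kappa$ vanish, a contradiction.

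The average $r$ of least norm is therefore nonzero. It lies in $V^\perp$ and satisfies $\langle r,R\rangle\ge\|r\|^2>0$ on $N$. Polynomials are dense in $L^2(P)$, the map $\Pi$ sends polynomials to polynomials, and $R$ is bounded. We may thus replace $r$ by a nearby polynomial in $V^\perp$. This proves the claim.

On the compact set where $\langle r,R\rangle\le0$, the function $\rho$ is bounded away from zero. After multiplying $r$ by a small positive constant, we therefore have $\rho+\langle r,R\rangle>0$ on all of $\tilde K$. Finally, $r\perp V$ implies
$$L(\theta_0+t\mathbf u)=t^2\big(\rho(t,\mathbf u)+\langle r,R(t,\mathbf u)\rangle\big).$$
This gives positivity for $t>0$. Letting $t\to0$ gives the claim about the Hessian. □

## C.3 Proof of Theorem 4.1

Fix $\theta_0\in K$ and take $r$ from Lemma C.2. We show that the same $r$ serves all nearby reports $\hat\theta$ and all nearby base measures $\nu'$ on $I$.

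In the model with base measure $\nu'$, let $\Psi(\theta)=h(\mu(\theta))+\mathbb E_\theta r$. Let $\ell_{\hat\theta}\in V$ be the polynomial for which $\theta\mapsto\mathbb E_\theta\ell_{\hat\theta}$ has the same value and gradient at $\hat\theta$ as $\Psi$. It exists and is unique when $\operatorname{Cov}_{\hat\theta}(T)$ is nonsingular, which holds for $(\hat\theta,\nu')$ near $(\theta_0,\nu)$.

Pay $s(P_{\hat\theta},\cdot)=\ell_{\hat\theta}-r$. Then
$$L_{\hat\theta,\nu'}(\theta):=h(\mu(\theta))-S(P_{\hat\theta},P_\theta)=\Psi(\theta)-\mathbb E_\theta\ell_{\hat\theta}$$
vanishes at $\hat\theta$, together with its gradient.

At $(\hat\theta,\nu')=(\theta_0,\nu)$, the function $\mathbb E_\theta r$ has zero value and gradient at $\theta_0$, since $r\perp V$. So $\ell_{\theta_0}(y)=h(m)+h'(m)(y-m)$, and $L_{\theta_0,\nu}$ is the function $L$ of Lemma C.2.

Integrals of the form $\int p(y)e^{\theta\cdot T}d\nu'$, with $p$ a polynomial, are jointly continuous in $\theta$ and $\nu'$. Consequently, the coefficients of $\ell_{\hat\theta}$ depend continuously on $(\hat\theta,\nu')$, and so does $L_{\hat\theta,\nu'}$ in the $C^2(K)$ norm.

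Choose an open ball $B$ around $\theta_0$ on which the Hessian of $L$ is uniformly positive definite. On $K\setminus B$, the function $L$ is bounded away from zero. Both bounds persist, with their constants halved, for all $(\hat\theta,\nu')$ in a product neighborhood of $(\theta_0,\nu)$. Shrink this neighborhood so that $\hat\theta\in B$ and the coefficients of $\ell_{\hat\theta}$ are bounded on it.

For $\hat\theta\in K$, Taylor's formula on the convex set $B\cap K$, together with the lower bound on $K\setminus B$, now gives
$$L_{\hat\theta,\nu'}(\theta)\ge c\|\theta-\hat\theta\|^2\qquad\text{for all }\theta\in K,$$
with one constant $c>0$ throughout the neighborhood.

Cover $K$ by finitely many of the resulting neighborhoods of points $\theta_0$, and intersect the corresponding neighborhoods of $\nu$. Give each report the payment from the first member of the cover that contains it. This yields (3), with equality at $\theta=\hat\theta$, and with bounded degrees and coefficients. Since $h$ is strictly increasing on $I$, Lemma 2.1 gives strict propriety. □

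## C.4 Proof of Proposition 4.2

Suppose that $h$ is affine near $\mu(P)$. Apply Appendix A with $k=2$ and $\varphi=s(P,\cdot)$. By Lemma 2.1, $F(\mathbf x)-h(x_1)$ has a strict local maximum at $\mathbf x_0$. Near $\mathbf x_0$, its Hessian equals that of $F$.

At each $\mathbf x$, choose $\mathbf u\neq0$ with $g_{\mathbf x,\mathbf u}=y-x_1$. Lemma A.2 gives $\partial_{\mathbf u}^2F=\mathbb E_{\mathbf x}[r_{\mathbf x}(y-x_1)^2]=0$. So the Hessian is nowhere negative definite, contradicting Lemma A.3. □

# D Proofs for Section 5

## D.1 Each payment is affine

**Lemma D.1.** *Let $s$ be proper on a 4-tiltable model, and let $P$ belong to the model. Then $s(P,\cdot)$ agrees with an affine function almost everywhere under $P$.*

*Proof.* Apply Appendix A with $k=4$ and $\varphi=s(P,\cdot)$. Let $m=\mu(P)$ and $X_m=\{\mathbf x\in X:x_1=m\}$. By Lemma 2.1, $F\le h(m)$ on $X_m$. We study the set of maximizers
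$$\mathcal Z=\{\mathbf x\in X_m:F(\mathbf x)=h(m)\},$$
which contains $\mathbf x_0$.

For $\mathbf x\in X_m$, let $o_2,o_3,o_4$ be the monic orthogonal polynomials of $P_{\mathbf x}$ of degrees $2,3,4$. Under $\mathbf u\mapsto g_{\mathbf x,\mathbf u}$, the directions with $u_1=0$ correspond to the span of these three polynomials. By Lemma A.2, the Hessian of $F$ on $X_m$ corresponds to the bilinear form
$$\mathcal B_{\mathbf x}(g,g')=\mathbb E_{\mathbf x}[r_{\mathbf x}gg']$$
on that span. Since $o_2^2$ has degree four,
$$\mathcal B_{\mathbf x}(o_2,o_2)=0\qquad\text{for every }\mathbf x\in X_m.\tag{5}$$
By Lemma A.3, $F$ has no strict local maximum on $X_m$. Hence *$\mathcal Z$ has no isolated points*.

For $\mathbf x\in X$, define
$$\psi_{\mathbf x}=\varphi-h(m)-\beta_1(\mathbf x)(y-m).$$
We prove the following statement for all $n\ge5$ by induction.

> $C(n)$: For every $\mathbf x\in\mathcal Z$ and every polynomial $p$ of degree at most $n$, we have $\mathbb E_{\mathbf x}[\psi_{\mathbf x}p]=0$.

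*Base case.* Let $\mathbf x\in\mathcal Z$. The first-order condition for a maximum gives $\beta_2=\beta_3=\beta_4=0$. From $F(\mathbf x)=h(m)$ we then get $\beta_0+\beta_1m=h(m)$. Thus $\psi_{\mathbf x}=r_{\mathbf x}$, which is orthogonal to all polynomials of degree at most four.

The second-order condition says that $\mathcal B_{\mathbf x}$ is negative semidefinite. By (5) and the Cauchy–Schwarz inequality, $\mathcal B_{\mathbf x}(o_2,o_3)=0$. As $o_2o_3$ has degree exactly five, $C(5)$ follows.

*Inductive step.* Assume $C(n)$ with $n\ge5$, and let $\mathbf x\in\mathcal Z$. Choose $\mathbf x_i\in\mathcal Z\setminus\{\mathbf x\}$ converging to $\mathbf x$, such that $(\mathbf x_i-\mathbf x)/\|\mathbf x_i-\mathbf x\|$ converges to a unit vector $\mathbf u$. Then $u_1=0$, so $g=g_{\mathbf x,\mathbf u}$ has some degree $j\in\{2,3,4\}$.

For $\deg p\le n$, the smooth function $\mathbf x'\mapsto\mathbb E_{\mathbf x'}[\psi_{\mathbf x'}p]$ vanishes on $\mathcal Z$. Its derivative at $\mathbf x$ along $\mathbf u$ is therefore zero. By Lemma A.2, this says that
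$$\mathbb E_{\mathbf x}[\psi_{\mathbf x}\,p\,g]=\partial_{\mathbf u}\beta_1(\mathbf x)\cdot\mathbb E_{\mathbf x}[(y-m)p].\tag{6}$$

First take $p=y-m$. The left side of (6) is zero by $C(5)$, and the variance of $P_{\mathbf x}$ is positive. So $\partial_{\mathbf u}\beta_1(\mathbf x)=0$.

Now take $p=y^{n+1-j}$. Equation (6) shows that $\psi_{\mathbf x}$ is orthogonal to $pg$, which has degree exactly $n+1$. Together with $C(n)$, this proves $C(n+1)$.

In particular, $\psi_{\mathbf x_0}$ is orthogonal under $P$ to every polynomial. By Lemma A.1, it is zero almost everywhere. □

## D.2 Proof of Theorem 5.1

Rules of the form (2) satisfy (1), so they are proper.

Conversely, let $s$ be proper with value function $h$. By Lemma D.1 and (1), equation (2) holds almost everywhere under $\hat P$, for some number $\lambda(\hat P)$. The members of the model have the same null sets, so it holds almost everywhere under each of them. Then (1) becomes
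$$h(\mu)=\max_{\hat P\in\mathcal P}\big[h(\mu(\hat P))+\lambda(\hat P)(\mu-\mu(\hat P))\big]\qquad\text{for all }\mu\in\mu(\mathcal P).$$
The supremum of these affine functions extends $h$ to a finite convex function on the convex hull of $\mu(\mathcal P)$, with $\lambda(\hat P)\in\partial h(\mu(\hat P))$.

Each $\hat P$ has a tilt with some mean $\mu<\mu(\hat P)$. For this $\mu$,
$$h(\mu(\hat P))\ge h(\mu)\ge h(\mu(\hat P))+\lambda(\hat P)(\mu-\mu(\hat P)).$$
Thus $\lambda(\hat P)\ge0$, and the extension is nondecreasing. Finally, if $\mu(\hat P)=\mu(P)$, then (2) gives $S(\hat P,P)=h(\mu(P))=S(P,P)$. □
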